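# An information criterion for complete-data divergence without a correct model for the missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an information criterion for the expected complete-data Kullback–Leibler divergence that does not require the conditional distribution of the missing data to be correctly specified. Under that requirement, Shimodaira and Maeda proved that their criterion has bias $O(n^{-3/2})$. We first show that its bias is $-\Delta+O(n^{-1}\Delta^{1/2}+n^{-2})$ in general, where $\Delta$ measures the misspecification of the conditional distribution. We then remove the term $\Delta$. For any fixed collection of missing patterns, the attainable accuracy is governed by an integer $\kappa$: the least number of records whose deletion leaves the complete-data cross-entropy without an additive unbiased estimator. A closed-form criterion has bias $O(n^{-2})$ whenever $\kappa\ge2$. An inclusion–exclusion formula attains $O(n^{-\kappa})$ for fixed $\kappa$, and $(C\kappa/n)^\kappa$ for growing $\kappa$ in analytic models. Its root mean squared error is $O(\kappa^{-1/2})$. We prove matching lower bounds. In particular, apart from degenerate models, two complete records are necessary and sufficient for an asymptotically unbiased criterion in the semi-supervised problem posed by Shimodaira and Maeda.

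## 1. Introduction

Let $x_1,\dots,x_n$ be independent copies of $x=(y,z)$ with unknown distribution $q_x$. Suppose that a model $p_x(\theta)$, $\theta\in\Theta\subset\mathbb R^d$, is fitted by maximum likelihood when $z$ is missing. AIC assesses the resulting estimate $\hat\theta$ through the distribution of $y$. If $z$ is also of interest, the natural target is
$$
\mathrm{risk}_{x;y}=E\{D_x(q_x;p_x(\hat\theta))\},
$$
where $D_x$ is the Kullback–Leibler divergence between distributions of $x$.

Write $I_x$ and $I_y$ for the Fisher information matrices of $x$ and $y$, and $\ell_y$ for the observed log-likelihood. The criteria PDIO (Shimodaira, 1994) and $\mathrm{AIC}_{cd}$ (Cavanaugh and Shumway, 1998) use the penalty $2\operatorname{tr}(I_xI_y^{-1})$ for this target. Shimodaira and Maeda (2018) derived
$$
\mathrm{AIC}_{x;y}=-2\ell_y(\hat\theta)+d+\operatorname{tr}(I_xI_y^{-1}).
$$
Their main theorem says that a robust version of this criterion estimates $\mathrm{risk}_{x;y}$ with bias $O(n^{-3/2})$, provided that
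$$
q_{z|y}=p_{z|y}(\bar\theta),\tag{1}
$$
where $\bar\theta$ is the limit of $\hat\theta$. Imori and Shimodaira (2019) extended the criterion to auxiliary variables under the same kind of assumption. Condition (1) must hold for every candidate being compared, and it cannot be checked from $y$ alone. Shimodaira and Maeda left open the problem of removing it with the help of some complete records.

We solve this problem and determine how many complete records are needed. Suppose that $m\ge2$ of the $n$ records are complete, and let $\hat\theta$ maximize the likelihood of everything observed. Our criterion is
$$
-\frac{2n}{m}\sum_{t\ \mathrm{complete}}\log p_x(x_t;\hat\theta)+2\operatorname{tr}(\hat V\hat H^{-1}).\tag{2}
$$
Here $\hat H$ is the observed information divided by $n$, and $\hat V$ is the sample covariance matrix, with divisor $m-1$, of the scores of the complete records. After division by $2n$, it estimates the risk, up to the entropy of $q_x$, with bias $O(n^{-2})$. This holds uniformly in $2\le m\le n$, and no part of the model has to be correct. With one complete record, no criterion has worst-case bias $o(n^{-1})$, except in degenerate models.

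Criterion (2) is a special case of a result for general missing patterns, which also covers designs with no complete record. We associate an integer $\kappa$ with the model and the design. For fixed $\kappa$, the optimal worst-case bias has order $n^{-\kappa}$. For analytic models and all $1\le\kappa\le n$, its negative logarithm has order $\kappa\log(en/\kappa)$.

Several earlier results are related. When every pattern occupies a fixed positive fraction of the sample, our first-order penalty is a multi-sample form of the generalized information criterion (Konishi and Kitagawa, 1996; see also Commenges et al., 2012). Hens, Aerts and Molenberghs (2006) reweight complete cases, and Vandewalle et al. (2013) give a semi-supervised criterion aimed at classification. For complete data, Burman (1989) corrected the bias of cross-validation, and Yanagihara and Fujisawa (2012) reached every fixed order by combining leave-$k$-out criteria. What is new here is a construction that works however rare the informative patterns are, together with the exact dependence of the optimal bias order on the design.

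The proofs use two established ideas. One is Taylor expansion of functionals on Banach spaces, used for bias reduction by Koltchinskii (2022) and Chang and Kuchibhotla (2026). The other is that the mean of a statistic is a polynomial in the sampling distribution (Halmos, 1946), which links bias to polynomial approximation (Jiao, Han and Weissman, 2017).

Sections 2 and 3 describe the sampling scheme and define $\kappa$. Section 4 sharpens the theorem of Shimodaira and Maeda in its original setting. Section 5 contains the new criteria and the main theorem, and Section 6 the lower bounds. Section 7 relates the penalty to earlier ones, and Section 8 discusses limitations. All proofs are in the Appendix.

## 2. Incomplete-data divergence

A *pattern* is a known measurable map $O_j$ on the sample space, $j=1,\dots,J$. The indices $1,\dots,n$ are partitioned into nonempty sets $M_1,\dots,M_J$ of sizes $n_1,\dots,n_J$. For $t\in M_j$ we observe the record $y_t=O_j(x_t)$. The partition is nonrandom; patterns drawn independently of the data can be treated by conditioning on them. The setting of Shimodaira and Maeda is $J=1$ with $O_1(y,z)=y$.

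Let $f_t(\theta)$ be the negative logarithm of the model density of $y_t$, and put
$$
h(x;\theta)=-\log p_x(x;\theta),\qquad L(\theta)=\frac1n\sum_{t=1}^nEf_t(\theta).
$$
Up to a constant, $L$ is the average incomplete-data divergence. Let $\bar\theta$ be its minimizer and $H=\nabla^2L(\bar\theta)$. For a set $S$ of indices, $\hat\theta_{-S}$ minimizes $\sum_{t\notin S}f_t$ over $\Theta$, with ties broken lexicographically. Thus $\hat\theta=\hat\theta_{-\emptyset}$.

We use the following conditions, with constants $\rho,\lambda>0$. The *loss functions* are $h(x;\cdot)$, the negative log densities of the $O_j(x)$, and the functions $\psi$ introduced in Section 3.

- **(C1)** The set $\Theta$ is compact and convex and contains the ball of radius $\rho$ about $\bar\theta$. Moreover, $L(\theta)-L(\bar\theta)\ge\lambda|\theta-\bar\theta|^2$ on $\Theta$.
- **(C2$_s$)** For an integer $s\ge1$, the loss functions have $s+2$ continuous derivatives on $\Theta$. They and these derivatives are bounded in absolute value by a function $F(x)\ge1$ with finite moments of all orders.
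- **(C3)** The loss functions extend holomorphically to the complex $\rho$-neighborhood of $\Theta$. They are bounded there by a function $F(x)\ge1$ with $Ee^{\lambda F}<\infty$.

Condition (C1) is a quantitative form of the usual assumption of a unique interior optimum with nonsingular Hessian. By Cauchy's estimates, (C3) implies (C2$_s$) for every $s$. Normal mixtures with weights and variances bounded away from zero satisfy every (C2$_s$) when the data have all moments. Positive analytic models on finite sample spaces satisfy (C3).

Unless stated otherwise, the positive constants $C,c,\varepsilon$ depend only on $\Theta,J,\rho,\lambda,s$ and the moment bounds. In particular, **they do not depend on $n_1,\dots,n_J$**. Bounds are asserted for $n$ larger than a constant of the same kind. We write $\|U\|_p=(E|U|^p)^{1/p}$.

An integer $i\ge1$ is *admissible* if $i\le s$ under (C2$_s$), or if $i\le\varepsilon n$ under (C3), where $\varepsilon$ is sufficiently small. A function $g(\theta)$ is *regular with bound $K$* if it satisfies the smoothness condition in force with $K$ in place of $F(x)$. For a set $I$ of indices, define
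$$
\partial_Ig=\sum_{S\subset I}(-1)^{|S|}g(\hat\theta_{-S}).
$$
Each additional index in $I$ makes this difference smaller by a factor of order $1/n$.

**Lemma 1.** *Assume (C1) and either (C2$_s$) or (C3). Let $g$ be regular with bound $K$, where both may depend on the data. If $i=|I|$ is admissible, then*
$$
\|\partial_Ig\|_2\le\|K\|_4\,(Ci/n)^i .
$$

## 3. Complete-data divergence

### 3.1. Spanning sets of patterns

The complete-data divergence differs from the cross-entropy $L_x(\theta)=Eh(x;\theta)$ by a constant common to all candidates. Let $\mathcal Q$ be a class of distributions known to contain $q_x$. It may be the class of all distributions for which the expectations exist.

A nonempty set $\mathcal J$ of patterns *spans* if there are known functions $\psi_j^{\mathcal J}$ such that
$$
\sum_{j\in\mathcal J}E_q\,\psi_j^{\mathcal J}(O_j(x);\theta)=E_q\,h(x;\theta)\qquad(\theta\in\Theta,\ q\in\mathcal Q).\tag{3}
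$$
The empty set does not span. If $h$ is pointwise a sum of functions of the $O_j(x)$, $j\in\mathcal J$, then (3) holds with no knowledge of $q_x$.

Let $\mathcal J(S)$ be the set of patterns that have a record outside $S$. The *cut number* is
$$
\kappa=\min\{|S|:\mathcal J(S)\text{ does not span}\}.
$$
It is analogous to the robustness of a linear design against the loss of observations (Ghosh, 1979).

Suppose that $\kappa\ge1$, and fix one representation (3) for each spanning set. The patterns with $n_j<\kappa/J$ have fewer than $\kappa$ records in total, so the other patterns span. For the full set $\{1,\dots,J\}$ we may therefore choose, and do choose, a representation in which $\psi_j=0$ whenever $n_j<\kappa/J$. For $|S|<\kappa$, put
$$
\hat L_{-S}(\theta)=\sum_{j\in\mathcal J(S)}\frac1{|M_j\setminus S|}\sum_{t\in M_j\setminus S}\psi_j^{\mathcal J(S)}(y_t;\theta),\qquad \hat L=\hat L_{-\emptyset}.
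$$
For fixed $\theta$, this is an unbiased estimator of $L_x(\theta)$ that does not use the records in $S$.

### 3.2. Examples

*Semi-supervised data.* Suppose that $m$ records are complete and the others contain only $y$. The complete pattern spans with $\psi=h$. Hence $\kappa=m$, unless $y$ alone already spans.

*Missing coordinates.* Suppose that $h(x;\theta)=\sum_Ah_A(x_A;\theta)$, where $A$ ranges over a family of sets of coordinates. If $n_A$ records contain all the coordinates in $A$, then $\kappa\ge\min_An_A$. For a multivariate normal model, the sets $A$ can be taken to be pairs. Thus $\kappa\ge2$ as soon as every pair is observed together twice, even if no record is complete.

*Measurement error.* Let $y=z+e$, where $z$ is never observed and $e\sim N(0,\sigma^2)$ is independent of $z$, with $\sigma$ known. The class $\mathcal Q$ leaves the law of $z$ free. Suppose that the model has this error distribution and that $\log p_z(z;\theta)$ is a polynomial in $z$. The error term in $h$ has a known mean. Replacing each $z^r$ by $\sigma^r\mathrm{He}_r(y/\sigma)$, where $\mathrm{He}_r$ is the monic Hermite polynomial, gives (3). This is the corrected likelihood of Stefanski (1989) and Nakamura (1990). Here $J=1$ and $\kappa=n$, whereas (1) holds only if the law of $z$ is exactly $p_z(\bar\theta)$.

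## 4. Risk functions for model selection

We first determine the role of (1) when $z$ is missing from every record. Let $q_x^\circ=p_{z|y}(\bar\theta)q_y$, and put
$$
\Delta=D_x(q_x;q_x^\circ),\qquad G=\operatorname{Var}\nabla f_1(\bar\theta),\qquad H_x=E_{q_x^\circ}\nabla^2h(x;\bar\theta).
$$
Thus (1) means that $\Delta=0$. Assume that the entropies $\mathrm{Ent}(q_x)$ and $\mathrm{Ent}(q_y)$ are finite. The estimator in the main theorem of Shimodaira and Maeda, with the matrices at their population values, is
$$
\widehat{\mathrm{risk}}_{x;y}=\frac1n\sum_tf_t(\hat\theta)-\mathrm{Ent}(q_y)+\frac{\operatorname{tr}(GH^{-1})+\operatorname{tr}(H_xH^{-1}GH^{-1})}{2n}.
$$

**Theorem 1.** *Assume (C1), (C2$_4$) and $E_{q_x^\circ}F^2\le C$. Then*
$$
E\,\widehat{\mathrm{risk}}_{x;y}=\mathrm{risk}_{x;y}-\Delta+O(n^{-1}\Delta^{1/2}+n^{-2}).
$$
*Consequently, if $q_x$ varies with $n$ subject to fixed regularity constants and $0<\beta\le2$, the bias is $O(n^{-\beta})$ if and only if $\Delta=O(n^{-\beta})$.*

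Under (1), the remainder is therefore $O(n^{-2})$. The original conclusion holds exactly when $\Delta=O(n^{-3/2})$. For a fixed candidate that violates (1), the bias does not tend to zero, and a different criterion is needed.

From now on the design is general. We omit the entropy, which does not affect model selection, and estimate
$$
R=EL_x(\hat\theta)=\mathrm{risk}_{x;y}+\mathrm{Ent}(q_x).
$$

## 5. Information criteria

The statistic $\hat L(\hat\theta)$ is biased because the same records are used for fitting and for evaluation. For $\kappa\ge2$, define
$$
\hat R=\hat L(\hat\theta)+\frac1n\sum_{t=1}^n\bigl\{\nabla\hat L(\hat\theta)-\nabla\hat L_{-t}(\hat\theta)\bigr\}^T\hat H^{-1}\nabla f_t(\hat\theta),\tag{4}
$$
where $\hat H=n^{-1}\sum_t\nabla^2f_t(\hat\theta)$. To ensure integrability, the second term is set to zero if the least eigenvalue of $\hat H$ is below $1/n$.

For semi-supervised data with $\psi=h$, the difference $\hat L-\hat L_{-t}$ equals $\{h(x_t;\cdot)-\hat L\}/(m-1)$ for a complete record and zero otherwise. Hence $2n\hat R$ is (2).

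Higher accuracy is obtained by deleting records separately from the fit and from the evaluation. For $1\le k\le\kappa$, define
$$
T_k=\sum_{|I|<k}(-1)^{|I|}\sum_{S\subset I}\sum_{S'\subset I}(-1)^{|S|+|S'|}\,\hat L_{-S}(\hat\theta_{-S'}).\tag{5}
$$
In particular, $T_1=\hat L(\hat\theta)$.

The bias of (5) has an exact expression. For $u\in M_j$, let $c_{S,u}=\psi_j^{\mathcal J(S)}(y_u;\cdot)/|M_j\setminus S|$ if $u\notin S$, and let $c_{S,u}=0$ if $u\in S$. For $|I|<\kappa$, put
$$
a_{I,u}=\sum_{S\subset I}(-1)^{|S|}c_{S,u},\qquad \tilde a_{I,u}(\theta)=a_{I,u}(\theta)-Ea_{I,u}(\theta).
$$
After collecting terms, $a_{I,u}$ is a linear combination of the functions $\psi_j^{\mathcal J}(y_u;\cdot)$ with nonrandom coefficients. Let $\omega_{I,u}$ be the sum of the absolute values of these coefficients.

**Lemma 2.** *For $1\le k\le\kappa$,*
$$
ET_k-R=(-1)^{k-1}\sum_{|I|=k-1}\ \sum_{u\notin I}E\,\partial_{I\cup\{u\}}\tilde a_{I,u}.\tag{6}
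$$
*Moreover, for $0\le i<\kappa$,*
$$
\sum_{|I|=i}\ \sum_{u\notin I}\omega_{I,u}\le J3^{J-1}.\tag{7}
$$

Although (6) may have a very large number of terms, their total weight is bounded independently of $k$ and of the pattern counts. This leads to the main result.

**Theorem 2.** *Assume (C1) and either (C2$_s$) or (C3). For every admissible $k\le\kappa$,*
$$
|ET_k-R|\le(Ck/n)^k,\qquad \|T_k-R\|_2\le C\kappa^{-1/2}.
$$
*If also $k\ge2$, then $\|T_k-\hat R\|_2\le Cn^{-2}$. In particular, under (C1) and (C2$_2$),*
$$
E\hat R=R+O(n^{-2})\qquad\text{whenever }\kappa\ge2 .
$$

Assumption (1) is not used. The bound on $T_k-\hat R$ shows that the higher-order corrections do not inflate the variance.

## 6. Lower bounds

We write $R(q)$ to display the dependence of the risk on the true distribution. In bounds on the bias, $T$ ranges over all integrable statistics of the observed records.

### 6.1. A fixed number of informative records

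Let $I=\{1,\dots,m\}$. Suppose that $q_v=q_x+v\mu$, $|v|\le1$, are probability distributions, and that the law of each $y_t$ with $t\notin I$ does not depend on $v$. Put
$$
g_0=\int h\,d\mu,\qquad g_t=\int f_t\,d\mu\quad(t\in I),
$$
where $f_t$ is integrated as a function of $x_t$. Define
$$
\Lambda=\frac{\partial^m}{\partial\tau_1\cdots\partial\tau_m}\,
g_0\Bigl(\arg\min_\theta\Bigl\{L(\theta)+\sum_{t\in I}\tau_tg_t(\theta)\Bigr\}\Bigr)\Big|_{\tau=0}.
$$
For $m=0$ this means $\Lambda=g_0(\bar\theta)$.

**Theorem 3.** *Fix $m$, and assume (C1) and (C2$_{m+1}$) at $q_x$. Then*
$$
\inf_T\sup_{|v|\le1}|E_{q_v}T-R(q_v)|\ \ge\ \frac{|\Lambda|}{(2n)^m}-Cn^{-m-1/2}.
$$
*If the law of every $y_t$, $t\in I$, depends on $v$, the left-hand side equals $|\Lambda|(2n)^{-m}+O(n^{-m-1/2})$.*

Consider the semi-supervised design with $q_x$ and $m$ fixed. Let $\bar\theta_y$ be the limit of $\bar\theta$ as $n\to\infty$. Let $b_n$ be the minimax absolute bias over all distributions $q\le2q_x$ with marginal $q_y$.

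**Corollary 1.** *Assume (C1) for all large $n$, and (C2$_{m+1}$).*

1. *If $m=0$ and $h(x;\bar\theta_y)$ is not almost surely a function of $y$, then $\liminf b_n>0$.*
2. *If $m=1$ and $\nabla h(x;\bar\theta_y)$ is not almost surely a function of $y$, then $b_n\asymp n^{-1}$.*
3. *If $m\ge2$, then $b_n=O(n^{-m})$. Under the condition on $\nabla h$ in part 2, we have $b_n\asymp n^{-m}$ either for the model itself or after an arbitrarily small smooth reparametrization of $p_{z|y}$ that leaves $p_y$ unchanged.*

Unbiasedness on the scale of AIC requires bias $o(n^{-1})$, so two complete records are necessary and sufficient. The qualification in part 3 reflects the fact that $\Lambda$ can vanish. It does so for $m\ge2$ in normal location models, where $L$ is quadratic and $g_0$ is affine.

### 6.2. An arbitrary number of informative records

The bias bound in Theorem 2 is also sharp when $\kappa$ grows.

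**Theorem 4.** *Let $x=(x^0,\dots,x^p)\in\{0,\dots,5\}^{p+1}$. Consider any design in which each record consists of $x^0$ and a subset of the other coordinates. Let $A\subset\{1,\dots,p\}$ be nonempty, and suppose that exactly $m\ge1$ records contain all of $A$.*

*There are a one-parameter model, whose density depends only on $x^0$ and $x_A$, and a family $\{q_\pi:0\le\pi\le1\}$ with the following properties. Neither depends on the design. Conditions (C1) and (C3) hold with constants independent of $n,m,\pi$. The cut number is $\kappa=m$, and*
$$
\inf_T\sup_\pi|E_{q_\pi}T-R(q_\pi)|\ \ge\ \frac14\Bigl(\frac{\kappa}{66\,n}\Bigr)^{\kappa}.
$$

Take $k=\min(\kappa,\lfloor\varepsilon n\rfloor)$ in Theorem 2. For $\kappa\le\varepsilon n$, the $\kappa$th root of the optimal worst-case bias has exact order $\kappa/n$. Over the whole range $1\le\kappa\le n$, the negative logarithm of this bias has order $\kappa\log(en/\kappa)$.

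These bounds are not caused by omitting the entropy. For $m\ge1$, their proofs apply unchanged to the difference between $R$ and the cross-entropy of a fixed density, because the latter is affine in $q$.

### 6.3. Mean squared error

On a finite sample space, the cut number determines the order of the estimation error for every positive analytic model satisfying (C1).

**Theorem 5.** *Let the sample space be finite and $\mathcal Q$ unrestricted. Suppose that $p_x(x;\theta)$ is positive and real analytic on a neighborhood of $\Theta$. For almost every $\theta_0$, if (C1) holds at $q_x=p_x(\theta_0)$, then every neighborhood $U$ of this distribution satisfies*
$$
\inf_T\sup_{q\in U}\bigl[E_q\{T-R(q)\}^2\bigr]^{1/2}\ge c(\kappa+1)^{-1/2}
$$
*for large $n$. The constants may depend on the model, the patterns, $\theta_0$ and $U$, but not on the pattern counts.*

## 7. PDIO, AICcd and TIC

For complete data and an interior estimate, the penalty in (4) is $\operatorname{tr}(\hat G\hat H^{-1})/(n-1)$, where $\hat G$ is the average outer product of the scores. This is the Takeuchi information criterion (TIC; Takeuchi, 1976) with $n-1$ in place of $n$. In the same case, $T_2$ is Burman's corrected leave-one-out criterion with its penalty multiplied by $n/(n-1)$.

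Now consider (2) for a correctly specified model with $m/n\to0$. Then $\hat H$ converges in probability to $I_y$, and $\hat V$ differs by $o_p(1)$ from an unbiased estimator of $I_x$. The penalty in (2) therefore estimates $2\operatorname{tr}(I_xI_y^{-1})$, the penalty of PDIO and $\mathrm{AIC}_{cd}$. Shimodaira and Maeda showed that this penalty is too large when fit is measured by $\ell_y$. It becomes the correct penalty when fit is measured on records that are actually complete.

## 8. Concluding remarks

Assumption (1) can be replaced by the condition $\kappa\ge2$. For unrestricted $\mathcal Q$, this condition can be checked from the form of the model and the missing patterns. The resulting criterion (4) needs one fit and has bias $O(n^{-2})$. The criteria (5) attain the optimal order, but for fixed $k$ they require on the order of $n^{k-1}$ fits.

Small bias does not imply small variance. Two complete records suffice for asymptotic unbiasedness, but Theorem 5 shows that consistent estimation of the risk requires $\kappa\to\infty$ in general. For a fixed finite list of candidates, Theorem 2 implies that the value of $R$ at the selected candidate exceeds the smallest value by $O(\kappa^{-1/2})$ on average, where $\kappa$ is their least cut number.

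Our smoothness and moment conditions are stronger than those of White (1982), which Shimodaira and Maeda invoke. We use them to bound expectations of remainders, which convergence in distribution does not control. Missingness that depends on the data, singular models and the best constant $C$ in Theorem 2 are not treated here.

## Appendix A. Technical details

### A.1. Expansion of the minimizer

Under (C2$_s$), let $\mathcal X=C^{s+1}(\Theta)$. Under (C3), let $\mathcal X$ be the space of bounded holomorphic functions on the complex $\rho/2$-neighborhood of $\Theta$, with the supremum norm. In both cases $\|f_t\|\le CF_t$, where $F_t=F(x_t)$.

Call $w\in\mathcal X$ real if it is real on $\Theta$, and let $\vartheta(w)$ then denote the minimizer of $L+w$. Thus
$$
\hat\theta_{-S}=\vartheta(w_S),\qquad w_S=\frac1n\sum_{t\notin S}f_t-L .
$$

**Lemma 3.** *There is a constant $\delta>0$ with the following properties. For real $w$ with $\|w\|<\delta$, the minimizer is unique and interior, the Hessian $H_w$ of $L+w$ there has all eigenvalues at least $\lambda$, and*
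$$
D\vartheta(w)e=-H_w^{-1}\nabla e(\vartheta(w)).\tag{8}
$$
*Let $g$ be regular with bound $K$, and let $w_0$ be real with $\|w_0\|\le\delta/2$. The Taylor polynomial $P$ of degree $i-1$ of $g\circ\vartheta$ at $w_0$ satisfies*
$$
|g(\vartheta(w))-P(w-w_0)|\le K(C\|w-w_0\|)^i\qquad\text{for all real }w.\tag{9}
$$
*This holds for $1\le i\le s$ under (C2$_s$), and for all $i\ge1$ under (C3).*

*Proof.* By (C1), the eigenvalues of $H$ are at least $2\lambda$. The third derivatives of $L$ are bounded. We can therefore choose $r<\rho/4$ so that $\|\nabla^2L-H\|\le\lambda/2$ on the closed ball $B$ of radius $r$ about $\bar\theta$. Under (C3), $B$ is the complex ball. Choose $\delta<\lambda r^2/4$ so small that $\|w\|<\delta$ implies $\|\nabla^2w\|\le\lambda/2$ on $B$ and $|\nabla w(\bar\theta)|\le\lambda r/2$.

The map $\theta\mapsto\theta-H^{-1}\nabla(L+w)(\theta)$ is $1/2$-Lipschitz on $B$ and moves $\bar\theta$ by at most $r/4$. It thus has a unique fixed point in $B$, within $r/2$ of $\bar\theta$. For real $w$, (C1) places every minimizer within $(2\delta/\lambda)^{1/2}<r$ of $\bar\theta$, so the minimizer is this fixed point.

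The implicit function theorem gives (8). Under (C2$_s$), it shows that $\vartheta$ is $C^s$ on $\|w\|<\delta$. Its derivatives are bounded by constants, since the inverse Hessian is uniformly bounded. Under (C3), it shows that the fixed point is holomorphic in $w$.

Put $e=w-w_0$. Under (C2$_s$), Taylor's theorem gives (9) when $\|e\|\le\delta/4$. When $\|e\|>\delta/4$, both $|g|\le K$ and every term of $P(e)$ are bounded by $CK\|e\|^i$.

Under (C3), put $b=4\|e\|/\delta$. Cauchy's estimate bounds the Taylor term of degree $l$ by $K(b/2)^l$. If $b\le1$, the tail of the series is at most $Kb^i$. If $b>1$, the left-hand side of (9) is at most $K+K\sum_{l<i}(b/2)^l\le3Kb^i$. ∎

The same argument shows that (C1) persists, with smaller constants, under small $C^2$ perturbations of $L$. The perturbed function is strongly convex on the real ball $B$, and outside $B$ it exceeds its minimum by at least $\lambda r^2/2$.

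We also need concentration of $w_S$. First, $\|Ew_S\|\le C|S|/n$. Under (C2$_s$), Morrey's inequality gives, for $p>d$,
$$
\|w\|^p\le C_p\sum_{|\nu|\le s+2}\int_\Theta|\partial^\nu w|^p.
$$
Applying the Marcinkiewicz–Zygmund inequality to the centered sums under the integral yields
$$
E\|w_S\|^p\le C_pn^{-p/2}\qquad(|S|\le s)\tag{10}
$$
for all large $p$, and hence for all $p\ge1$.

Under (C3), $f_t$ is $CF_t$-Lipschitz on the $\rho/2$-neighborhood. On the event $n^{-1}\sum_tF_t\le2EF$, the norm of $w_S-Ew_S$ is therefore within $\delta/8$ of its maximum modulus over a fixed finite net. Apply Bernstein's inequality for subexponential variables to $\sum_tF_t$ and to the real and imaginary parts at each point of the net. For small $\varepsilon$, this gives
$$
P(\|w_S\|>\delta/2)\le Ce^{-cn}\qquad(|S|\le\varepsilon n).
$$
Since $e^{-b}\le(i/b)^i$ for $b>0$, either condition implies
$$
P(\|w_S\|>\delta/2)^{1/4}\le(Ci/n)^i\qquad(i\text{ admissible},\ |S|\le i).\tag{11}
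$$

### A.2. Proof of Lemma 1

For $S\subset I$, we have $w_S-w_I=n^{-1}\sum_{t\in I\setminus S}f_t$. On the event $\|w_I\|\le\delta/2$, apply (9) with $w_0=w_I$. The quantity $P(w_S-w_I)$ is a polynomial of degree less than $i$ in the $i$ indicators of the events $t\in S$. Each monomial omits an indicator, so the alternating sum over $S$ vanishes. Hence
$$
|\partial_Ig|\le2^iK\Bigl(\frac Cn\sum_{t\in I}F_t\Bigr)^i .
$$
We have $\|(\sum_{t\in I}F_t)^i\|_4\le(Ci)^i$. This is immediate for $i\le s$. Under (C3), it follows from
$$
E\Bigl(\sum_{t\in I}F_t\Bigr)^{4i}\le(4i)!\,\lambda^{-4i}(Ee^{\lambda F})^i .
$$
Off the event, use $|\partial_Ig|\le2^iK$ and (11). Hölder's inequality completes the proof. ∎

### A.3. Proof of Theorem 1

Here $w=w_\emptyset$ is the average of $n$ independent, identically distributed, centered elements of $\mathcal X$. A bounded linear form in $w$ has mean zero. A bounded trilinear form in $w$ has mean $O(n^{-2})$, since only terms with three equal indices contribute.

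Put $b(x)=E\{h(x;\hat\theta)\}-h(x;\bar\theta)$, with $x$ held fixed. The chain rule for divergence gives
$$
\mathrm{risk}_{x;y}=\Delta+L(\bar\theta)-\mathrm{Ent}(q_y)+\int q_xb .\tag{12}
$$
By (9) with $i=2$ and (10), $|b(x)|\le CF(x)/n$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt{q_x}-\sqrt{q_x^\circ})^2\le\Delta$ give
$$
\Bigl|\int(q_x-q_x^\circ)b\Bigr|\le\Delta^{1/2}\Bigl\{2\int(q_x+q_x^\circ)b^2\Bigr\}^{1/2}\le\frac{C\Delta^{1/2}}n .\tag{13}
$$

The function $L^\circ(\theta)=E_{q_x^\circ}h(x;\theta)$ is the sum of $L$ and a conditional cross-entropy, and both are minimized at $\bar\theta$. Its gradient there is zero and its Hessian is $H_x$. By (8), (9) with $i=4$, and (10),
$$
\int q_x^\circ b=EL^\circ(\hat\theta)-L^\circ(\bar\theta)=\frac{\operatorname{tr}(H_xH^{-1}GH^{-1})}{2n}+O(n^{-2}).\tag{14}
$$

Finally, let $V(w)=\min_\Theta(L+w)$. This functional is globally Lipschitz and has bounded derivatives up to order four near zero. Its third-degree Taylor remainder at zero is therefore at most $C\|w\|^4$ for all $w$. Since $DV(w)e=e(\vartheta(w))$, (8) gives $D^2V(0)[e,e]=-\nabla e(\bar\theta)^TH^{-1}\nabla e(\bar\theta)$. Thus
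$$
E\,\frac1n\sum_tf_t(\hat\theta)=L(\bar\theta)-\frac{\operatorname{tr}(GH^{-1})}{2n}+O(n^{-2}).
$$
Combining this with (12)–(14) proves the expansion. The equivalence follows from $Cn^{-1}\Delta^{1/2}\le\Delta/2+C^2n^{-2}/2$. ∎

### A.4. Proof of Lemma 2

By definition,
$$
T_k=\sum_{|I|<k}(-1)^{|I|}\sum_u\partial_Ia_{I,u}.
$$
Every $\hat L_{-S}$ is unbiased for $L_x$. Hence $\sum_uEa_{I,u}$ equals $L_x$ if $I=\emptyset$ and is zero otherwise. It follows that
$$
T_k-L_x(\hat\theta)=\sum_u\sum_{|I|<k}(-1)^{|I|}\partial_I\tilde a_{I,u}.\tag{15}
$$

Fix $u\notin I$. We have
$$
\partial_I\tilde a_{I,u}-\partial_{I\cup\{u\}}\tilde a_{I,u}=\sum_{S\subset I}(-1)^{|S|}\tilde a_{I,u}(\hat\theta_{-(S\cup\{u\})}).
$$
The function $\tilde a_{I,u}$ is centered and depends only on $y_u$, whereas the estimates on the right do not use $y_u$. Therefore
$$
E\,\partial_I\tilde a_{I,u}=E\,\partial_{I\cup\{u\}}\tilde a_{I,u}.\tag{16}
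$$
If $|I|\le k-2$, then $a_{I\cup\{u\},u}=a_{I,u}$, because $c_{S,u}=0$ when $u\in S$. By (16), the terms of (15) indexed by $I$ and $I\cup\{u\}$ cancel in expectation. The only unpaired terms have $|I|=k-1$ and $u\notin I$. Applying (16) to them proves (6).

For (7), let $u\in M_j\setminus I$ and $l=|I\cap M_j|$. Pattern $j$ survives the deletion of any $S\subset I$, so
$$
a_{I,u}=\Bigl\{\sum_{r=0}^l\binom lr\frac{(-1)^r}{n_j-r}\Bigr\}
\Bigl\{\sum_{S\subset I\setminus M_j}(-1)^{|S|}\psi_j^{\mathcal J(S)}(y_u;\cdot)\Bigr\}.
$$
The first factor has absolute value
$$
\frac{l!}{n_j(n_j-1)\cdots(n_j-l)}=\Bigl\{n_j\binom{n_j-1}{l}\Bigr\}^{-1}.
$$

In the second factor, $\mathcal J(S)$ depends on $S\cap M_{j'}$ only through whether this set is all of $M_{j'}$. If $I\cap M_{j'}$ is a nonempty proper subset of $M_{j'}$ for some $j'\ne j$, the alternating sum vanishes. Otherwise, $I\setminus M_j$ is the union of the classes in some set $\mathcal K$ of patterns. Summing over the subsets of one such class gives, up to sign, the difference between the cases where it is deleted and retained. The second factor is then a signed sum of $2^{|\mathcal K|}$ functions.

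Given $i$, $j$ and $\mathcal K$, the value of $l$ is determined. If it is feasible, there are exactly $n_j\binom{n_j-1}l$ choices of $(u,I\cap M_j)$. The total weight is therefore at most $\sum_j\sum_{\mathcal K}2^{|\mathcal K|}=J3^{J-1}$. ∎

### A.5. Proof of Theorem 2

The function $\tilde a_{I,u}$ is regular with bound $\omega_{I,u}(F_u+EF)$. Lemmas 1 and 2 give $|ET_k-R|\le(Ck/n)^k$.

Next, for $1\le i<k$,
$$
T_{i+1}-T_i=(-1)^i\sum_{|I|=i}\sum_u\partial_Ia_{I,u}.
$$
For $u\in I$, we have $a_{I,u}=a_{I\setminus\{u\},u}$. Applying (7) with $i$ and $i-1$ gives
$$
\sum_{|I|=i}\sum_u\omega_{I,u}\le2J3^{J-1}.\tag{17}
$$
By Lemma 1, $\|T_{i+1}-T_i\|_2\le(Ci/n)^i$. Under (C3), take $\varepsilon$ so small that $C\varepsilon\le1/2$. Then
$$
\sum_{2\le i<k}(Ci/n)^i\le n^{-2}\sum_{i\ge2}(Ci)^22^{2-i}=O(n^{-2}).
$$
The same order holds under (C2$_s$), where $k\le s$. Thus, for $k\ge2$,
$$
\|T_k-T_2\|_2\le Cn^{-2},\qquad \|T_k-T_1\|_2\le Cn^{-1}.\tag{18}
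$$

The remaining steps concern only $T_1$ and $T_2$, so we may work under (C2$_s$). For $k\ge2$, formula (5) gives
$$
T_2=\hat L(\hat\theta)-\sum_t\partial_{\{t\}}(\hat L-\hat L_{-t}).
$$
On the event $\|w_\emptyset\|\le\delta/2$, use (8) and (9) with $i=2$, $w_0=w_\emptyset$ and $w-w_0=-f_t/n$. For $g$ regular with bound $K$, they give
$$
\bigl|\partial_{\{t\}}g+n^{-1}\nabla g(\hat\theta)^T\hat H^{-1}\nabla f_t(\hat\theta)\bigr|\le CKF_t^2n^{-2}.
$$
Take $g=a_{\{t\},u}$ and sum over $t$ and $u$. By (17), the contribution of this event to $\|T_2-\hat R\|_2$ is $O(n^{-2})$.

By (7), (17) and the convention following (4), both $T_2$ and $\hat R$ have bounded fourth moments. The complementary event therefore contributes $O(n^{-2})$, by (11). Together with (18), this proves $\|T_k-\hat R\|_2\le Cn^{-2}$.

Finally, (9) with $i=1$ and (10) show that
$$
\|\hat L(\hat\theta)-\hat L(\bar\theta)\|_2+|R-L_x(\bar\theta)|\le Cn^{-1/2}.
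$$
The statistic $\hat L(\bar\theta)$ has mean $L_x(\bar\theta)$. Its variance is at most $C/\kappa$, because it uses only patterns with $n_j\ge\kappa/J$. Since $\kappa\le n$, these bounds and (18) give $\|T_k-R\|_2\le C\kappa^{-1/2}$. ∎

### A.6. Proof of Theorem 3

We use Chebyshev's theorem: the least supremum norm of a monic polynomial of degree $m+1$ is $2^{-m}$ on $[-1,1]$, and hence $4^{-m}/2$ on $[0,1]$.

Only $m$ records have laws that depend on $v$, and each law is affine in $v$. Thus $E_{q_v}T$ is a polynomial of degree at most $m$. The risk involves one further complete observation. It is therefore a polynomial of degree at most $m+1$, and the coefficient of $v^{m+1}$ is
$$
c_n=E\int g_0(\hat\theta)\,\mu(dx_1)\cdots\mu(dx_m),
$$
where the expectation is over the records outside $I$. The minimax bias is at least $2^{-m}|c_n|$.

If the law of $y_t$ depends on $v$, a suitable affine function of an indicator of $y_t$ has mean $v$. If this holds for all $t\in I$, linear combinations of products of these statistics realize every polynomial of degree at most $m$. The minimax bias then equals $2^{-m}|c_n|$.

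It remains to evaluate $c_n$. Since $q_x\pm\mu\ge0$, we have $|\mu|\le q_x$, so all the required moments under $|\mu|$ are bounded. Put $\Psi=g_0\circ\vartheta$. On the event $\|w_I\|\le\delta/2$, expand $\Psi(w_I+n^{-1}\sum_{t\in I}f_t)$ to degree $m$ at $w_I$.

The measure $\mu$ has total mass zero, so integration removes every term that omits one of the $m$ records. By (9), the integral equals
$$
n^{-m}D^m\Psi(w_I)[g_1,\dots,g_m]+O(n^{-m-1}).
$$
The derivative is $\Lambda+O(\|w_I\|)$. By (10), $E\|w_I\|=O(n^{-1/2})$, and the complementary event contributes $O(n^{-m-1})$. Hence $c_n=\Lambda n^{-m}+O(n^{-m-1/2})$. ∎

### A.7. Proof of Corollary 1

Uniformly over the stated class, $L$ differs by $O(1/n)$ in $C^{m+3}$ from the incomplete-data cross-entropy $L_y$. The moments of $F$ increase by at most a factor of two. The regularity conditions therefore hold uniformly, and Theorem 2 with $k=m$ gives the upper bounds for $m\ge1$.

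For fixed $\mu$, the constant $\Lambda$ converges to the value computed with $L_y$ in place of $L$. By Theorem 3, it suffices to make this value nonzero. For the rest of this proof, $\Lambda$ and $H$ denote the limiting values.

Let $\phi(x)$ be integrable and not almost surely a function of $y$. Put $\phi_0=\phi-E(\phi\mid y)$ and
$$
\mu=\tfrac12\{\operatorname{sign}\phi_0-E(\operatorname{sign}\phi_0\mid y)\}\,q_x .
$$
Then $|\mu|\le q_x$, the $y$-marginal of $\mu$ is zero, and $\int\phi\,d\mu=E|\phi_0|/2>0$.

Taking $\phi=h(\cdot;\bar\theta_y)$ proves part 1. Taking a suitable component of $\nabla h(\cdot;\bar\theta_y)$ gives $\gamma:=\nabla g_0(\bar\theta_y)\ne0$. For a complete record, $g_t=g_0$. When $m=1$, (8) gives $\Lambda=-\gamma^TH^{-1}\gamma\ne0$, which proves part 2.

For $m\ge2$, put $e=H^{-1}\gamma$. Choose a smooth function $\chi$, supported in the interior of $\Theta$, that equals $\{e^T(\theta-\bar\theta_y)\}^m$ near $\bar\theta_y$. For small $\eta$, replace $p_{z|y}(\theta)$ by $p_{z|y}(\theta+\eta\chi(\theta)e)$. This preserves $L_y$ and the regularity conditions. It replaces $g_0$ by
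$$
g^\eta(\theta)=g_0(\theta+\eta\chi(\theta)e)=g_0(\theta)+\eta(e^T\gamma)\chi(\theta)+O(|\theta-\bar\theta_y|^{m+1}).
$$

Let $V_\eta(\tau)=\min(L_y+\tau g^\eta)$. Its derivative is $g^\eta$ evaluated at the minimizer, so the new constant is $\Lambda_\eta=V_\eta^{(m+1)}(0)$. For each small $\eta$, the minimizer is $\bar\theta_y-\tau e+O(\tau^2)$. The difference $V_\eta(\tau)-V_0(\tau)$ lies between the values of $\tau(g^\eta-g_0)$ at the two minimizers. Hence
$$
V_\eta(\tau)-V_0(\tau)=\eta(e^T\gamma)(-|e|^2)^m\tau^{m+1}+O(|\tau|^{m+2}).
$$
Thus $\Lambda_\eta$ is a nonconstant affine function of $\eta$, and it vanishes for at most one $\eta$. ∎

### A.8. Proof of Theorem 4

Let $\xi\in\{0,\dots,5\}$ be the residue of $\sum_{i\in A}x^i$ modulo 6. In the model, let $x^0$ and $\xi$ be independent $\mathrm{Bin}(5,\theta)$ variables, with $\Theta=[1/10,1/2]$. Under $q_\pi$, let $x^0=1$ and $\xi=1+\mathrm{Bernoulli}(\pi)$. In both cases, given $(x^0,\xi)$, let $(x^1,\dots,x^p)$ be uniform over the vectors with that value of $\xi$.

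A subvector of $(x^1,\dots,x^p)$ that omits a coordinate of $A$ is uniform and independent of $(x^0,\xi)$. A record that does not contain all of $A$ therefore contributes to the likelihood only through $x^0$, and its law does not depend on $\pi$. Since $L_x$ does depend on $\pi$, such records do not span. Any record containing $A$ determines $h$. Hence $\kappa=m$.

The maximum likelihood estimate is
$$
\hat\theta=\frac15+\frac{B}{5(n+m)}\in\Bigl[\frac15,\frac3{10}\Bigr],\qquad B\sim\mathrm{Bin}(m,\pi).
$$
Also $\bar\theta=E\hat\theta$, and $L(\theta)-L(\bar\theta)$ is $5(n+m)/n$ times the divergence from $\mathrm{Bernoulli}(\bar\theta)$ to $\mathrm{Bernoulli}(\theta)$. Pinsker's inequality gives (C1). Condition (C3) holds with $\rho=1/20$ and constant $F$.

Put $\phi(\theta)=\log\{\theta/(1-\theta)\}$. Up to an affine function of $\pi$,
$$
R(q_\pi)=E\{-2\log\hat\theta-8\log(1-\hat\theta)\}-\pi E\phi(\hat\theta).
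$$
For any function $b$, the coefficient of $\pi^m$ in $Eb(B)$ is the $m$th forward difference of $b$ at zero. By the mean value theorem for finite differences, the coefficient of $\pi^{m+1}$ in $R(q_\pi)$ is therefore
$$
-\{5(n+m)\}^{-m}\phi^{(m)}(\theta^*)
$$
for some $\theta^*\in[1/5,3/10]$. On this interval,
$$
|\phi^{(m)}(\theta)|\ge(m-1)!\{\theta^{-m}-(1-\theta)^{-m}\}\ge\tfrac47(m-1)!\,(10/3)^m .
$$
Since $m\le n$, the coefficient has absolute value at least $\frac47(m-1)!(3n)^{-m}$.

The mean of any statistic has degree at most $m$ in $\pi$. By Chebyshev's theorem, its largest absolute bias is at least $\frac27(m-1)!(12n)^{-m}$. The result follows from $(m-1)!\ge\{m/(2e)\}^m$ and $24e<66$. ∎

### A.9. Proof of Theorem 5

For a nonspanning set $\mathcal J$, let $W_{\mathcal J}$ be the linear span of the constants and the functions of $O_j(x)$, $j\in\mathcal J$. Some $h(\cdot;\theta)$ lies outside $W_{\mathcal J}$. For nonempty $\mathcal J$, this follows from the definition of spanning. For empty $\mathcal J$, the contrary would make the model uniform for every $\theta$, violating (C1).

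By linear algebra, there is a signed measure $\mu_{\mathcal J}$ that annihilates $W_{\mathcal J}$ and for which $\int h\,d\mu_{\mathcal J}$ is not identically zero in $\theta$. This function is analytic, so its zeros form a null set. Take $\theta_0$ outside these finitely many null sets. Rescale the measures so that $|\mu_{\mathcal J}|\le p_x(\theta_0)$.

Choose $I$ with $|I|=\kappa$ such that $\mathcal J(I)$ does not span. Put $\mu=\mu_{\mathcal J(I)}$, $g_0=\int h\,d\mu$ and $q_v=p_x(\theta_0)+v\mu$. Define $L$ and $L_x$ under $q_0$, so that $\bar\theta=\theta_0$ and $\nabla L_x(\theta_0)=0$.

Under $q_v$, the mean $\bar w_v$ of $w_\emptyset$ has norm $O(|v|)$, and $E\|w_\emptyset-\bar w_v\|^2=O(1/n)$ as in (10). For small $|v|$, (9) with $i=2$ and $w_0=\bar w_v$ gives
$$
R(q_v)=(L_x+vg_0)(\vartheta(\bar w_v))+O(n^{-1})=L_x(\theta_0)+vg_0(\theta_0)+O(v^2+n^{-1}).
$$
Take $v=c_1(\kappa+1)^{-1/2}$ with $c_1$ small. Then $q_v\in U$. Since $g_0(\theta_0)\ne0$ and $\kappa\le n$, for large $n$ we have
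$$
|R(q_v)-R(q_0)|\ge c(\kappa+1)^{-1/2}.
$$

Only the $\kappa$ records in $I$ have laws that depend on $v$. The likelihood ratio of the data therefore has second moment at most $(1+v^2)^\kappa\le2$ under $q_0$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|R(q_v)-R(q_0)|&\le E_{q_v}|T-R(q_v)|+E_{q_v}|T-R(q_0)|\\
&\le\bigl[E_{q_v}\{T-R(q_v)\}^2\bigr]^{1/2}+\bigl[2E_{q_0}\{T-R(q_0)\}^2\bigr]^{1/2}.
\end{aligned}
$$
This proves the bound. ∎
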